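# Lower bounds for connected facility location with buy-at-bulk access forests

Claude

*Autonomous unpublished manuscript*

**Abstract** In the connected facility location problem with buy-at-bulk edge costs of Bley, Hashemi and Rezapour, the access cables must form a forest in a given, not necessarily complete, graph. We prove that this problem is NP-hard to approximate within $2-\varepsilon$, already with one cable type, one facility, unit lengths and unit demands. To our knowledge, the best earlier bound was the 1.463 inherited from uncapacitated facility location. When the number of open facilities is limited, we rule out every factor below $(5+4/\mathrm e)/3\approx 2.157$.

We also give 2-approximation algorithms for two classes of instances with one cable type and one facility in which all other nodes are clients. In the first class all lengths are equal. In the second the lengths are arbitrary, and the demands differ from multiples of the cable capacity by less than one capacity in total. Unless P = NP, the factor 2 is optimal for both classes.

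## 1 Introduction

We ask how far the approximation guarantees for *Connected Facility Location with buy-at-bulk edge costs* (buy-at-bulk ConFL) can be lowered. Bley, Hashemi and Rezapour [1] introduced this problem and gave a constant factor approximation for it. For a single cable type they obtain the ratio 6.72, and 4.57 if all demands are one. Their general algorithm begins by replacing the cable costs with concave *modified* costs, which loses a factor of 2. We show that this loss cannot be avoided.

An instance consists of an undirected graph $G=(V,E)$ with lengths $c_e\in\mathbb Z_{\ge0}$, facilities $F\subset V$ with opening costs, clients $D\subset V$ with demands $d_j\in\mathbb Z_{>0}$, a list of cable types, and a number $M\ge 0$. The lengths obey the triangle inequality, that is, each edge is a shortest path between its ends. A solution opens some facilities and joins them by a core Steiner tree, which costs $M$ per unit length. It also selects an access forest in $G$ in which the component of every client contains exactly one open facility. The path from a client to this facility is its *route*, and the *load* of an edge is the total demand routed over it. Each edge needs cables whose total capacity covers its load. The sum of the opening, core and cable costs is to be minimized.

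In *Single-Cable-ConFL* there is one cable type, with capacity $u$ and cost one per unit length. An edge $e$ with load $x>0$ then costs $c_e\lceil x/u\rceil$, and its modified cost is $c_e(1+x/u)$. In *Single-Cable-$k$-ConFL*, at most $k$ facilities may be opened, where $k$ is part of the input.

We prove that the first problem is NP-hard to approximate within any constant below 2, and the second within any constant below $(5+4/\mathrm e)/3$. Both bounds carry over to several cable types. They concern the model as defined in [1], where capacities are respected exactly and the access network is a forest made of edges of $G$. We make no claim for complete graphs or for access networks with cycles. The single cable algorithm of [1] overlays a Steiner tree with shortest paths and may create cycles. Under the modified costs, however, cycles can be removed without loss, so a constant factor is attainable in the model we study.

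The *uncapacitated facility location problem* is the source of the lower bounds known so far. Guha and Khuller [2] showed that it is hard to approximate below 1.463. This is now known to be its exact threshold; see Hajiaghayi et al. [3], also for the history of the NP-hardness statement. With a limit on the number of facilities, Jain et al. [4] obtained the lower bound $1+2/\mathrm e\approx1.736$. Algorithms for connected facility location, with and without such a limit, were given by Eisenbrand et al. [5]. Further constant factor algorithms for buy-at-bulk ConFL appear in [6,7], and Zhao and Xiao [8] recently found one for the version without a core.

The *single-sink buy-at-bulk problem* arises when there is just one facility. For one cable type, Hassin et al. [9] combine a Steiner tree with shortest paths. This gives the ratio 3 when all other nodes are clients, but not necessarily a forest. Grandoni and Rothvoß showed that a splittable solution can be turned into a tree at twice the cost [10], and that single-sink rent-or-buy is hard to approximate within 1.278 [11]. Nematollahi and Vaz [12] proved a lower bound of $3/2$ in a different model, where each demand has to fit into one individual cable.

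Our reductions use many copies of an instance of the *2-Disjoint Connected Subgraphs problem* [13]. The idea of creating a gap from copies of an NP-hard disjointness question comes from Guruswami et al. [14], and Shepherd and Vetta [15] applied it to confluent flows. Lining a path with negligible clients, in order to force it into the solution, is familiar from examples for cost-distance trees [16]. In our instances the disjointness question decides whether a client that almost fills a cable can leave its neighborhood without picking up extra demand.

Section 2 proves the bound of 2. Section 3 combines the same gadget with maximum coverage to obtain the bound of 2.157. Section 4 gives 2-approximation algorithms for two classes of single facility instances that contain the hard instances of Section 2.

## 2 Bounding Single-Cable-ConFL from below

Let $H$ be a graph, let $s\ne t$ be two of its nodes, and let $Z$ be a set of further nodes. We call $(H,s,t,Z)$ *separable* if there are disjoint node sets $A\supseteq\{s,t\}$ and $B\supseteq Z$ that both induce connected subgraphs. Van 't Hof, Paulusma and Woeginger proved the following.

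**Theorem 1 ([13]).** *It is NP-complete to decide whether $(H,s,t,Z)$ is separable.*

The question is trivial unless $Z\neq\emptyset$ and $s$, $t$ and $Z$ lie in one component. We therefore assume that $H$ is connected, and we fix a node $z\in Z$. In the separable case we may assume that $A$ and $B$ partition $V(H)$, since the remaining nodes can be added one at a time to a set that they are adjacent to.

Our graphs $G$ contain disjoint induced copies of $H$, called *switches*. In a switch, the copy of $s$ is the *source* and the copies of the nodes of $Z$ are the *guards*. Only the copies of $t$ and $z$ have neighbors outside the switch. All nodes of a switch are clients, and none is a facility. An edge is *outer* if it does not lie inside a switch.

With $N=|V|$, the cable capacity and the demands are

$$u=N^2+N,\qquad d_j=\begin{cases}N^2&\text{if $j$ is a source,}\\ N+1&\text{if $j$ is a guard,}\\ 1&\text{for every other client.}\end{cases}$$

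These values have the following properties.

- (P1) A set of clients without a source has demand at most $u$.
- (P2) A set of clients with one source has demand at most $2u$, and at most $u$ if it contains no guard.
- (P3) A source and a guard together have demand $u+1$.

Fix a feasible solution. Let $T$ be the set of access edges with positive load, and let $c(T)$ be their total length. For a source $j$, let $\ell(j)$ be the total length of the outer edges on its route. The *exit* of a node in a switch is the node at which its route first leaves that switch. Thus the exit is the copy of $t$ or the copy of $z$.

**Lemma 2.** *If $(H,s,t,Z)$ is not separable, then the cable cost of every feasible solution is at least*

$$c(T)+\sum_{j\text{ source}}\ell(j).$$

*Proof.* Consider one switch. The routes lie in a forest and each component has a single destination, so two routes coincide from their first common node on. Hence the nodes with a given exit, if there are any, induce a connected subgraph that contains this exit. Their routes agree from the exit on.

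We claim that some guard has the same exit as the source. If the exit of the source is $z$, then $z$ itself is such a guard. Suppose that it is $t$ and that all guards have exit $z$. Then the nodes with exit $t$ and the nodes with exit $z$ show that $(H,s,t,Z)$ is separable, a contradiction.

So each source is accompanied by a guard of its own switch on all outer edges of its route. By (P3), an outer edge on the routes of $p\ge1$ sources has load at least $p(u+1)$ and needs at least $p+1$ cables. Every other edge of $T$ needs at least one cable. Summing over the edges gives the bound. □

Let $h\ge2$ be an integer, let $n=|V(H)|$, and put $L=hn$. We build a graph $G_1$ from the following parts.

1. There are $h$ switches. The copies of $t$ and $z$ in switch $i$ are called $t_i$ and $z_i$.
2. A node $w$ is adjacent to $z_1,\dots,z_h$.
3. A node $r$ is joined to $w$ by a path $P_0$, and to each $t_i$ by a path $P_i$. Each of these paths has $L$ edges and its own $L-1$ inner nodes.

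All edges have length one. The only facility is $r$, with opening cost zero, and all other nodes are clients. The core is therefore empty, whatever the value of $M$, and the feasible access forests are the spanning trees of $G_1$. Each has $N-1=hn+h(L-1)+L$ edges, so

$$hL\le N-1\le (h+2)L. \tag{1}$$

**Lemma 3.** *If $(H,s,t,Z)$ is separable, then $G_1$ has a solution of cost at most $(h+2)L$.*

*Proof.* Let $A_i$ and $B_i$ be the copies of $A$ and $B$ in switch $i$. Take a spanning tree of each $A_i$ and each $B_i$, all edges $z_iw$, and the paths $P_0,\dots,P_h$. Together they form a spanning tree of $G_1$.

For $i\geq1$, the branch at $r$ formed by $P_i$ and $A_i$ contains one source and no guard. The remaining branch contains no source. By (P1) and (P2), one cable per edge suffices, and (1) gives the bound. □

**Lemma 4.** *If $(H,s,t,Z)$ is not separable, then every solution in $G_1$ costs at least $2hL$.*

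*Proof.* Every edge of the spanning tree has positive load, so $c(T)\ge hL$ by (1). The route of a source $j$ reaches $r$ through the whole of one of the paths $P_0,\dots,P_h$, so $\ell(j)\ge L$. There are $h$ sources, and Lemma 2 applies. □

Let $m_j\ge 0$ be an integer nearest to $d_j/u$. We call the demands *almost integral* if

$$\sum_{j\in D}|d_j-um_j|<u .$$

The demands in $G_1$ are almost integral, because each of the $N-1$ terms is at most $N+1$.

**Theorem 5.** *For every $\varepsilon>0$ and every $M\ge0$, it is NP-hard to approximate Single-Cable-ConFL within $2-\varepsilon$. This holds for instances with one facility, unit lengths and polynomially bounded $u$, under either one of the following restrictions.*

*(i) All nodes other than the facility are clients, and the demands are almost integral.*

*(ii) All demands are one.*

*Proof.* Fix $h$ with $2h/(h+3)>2-\varepsilon$. The graph $G_1$ has polynomial size. By Lemmas 3 and 4, a $(2-\varepsilon)$-approximation for it decides separability. Theorem 1 gives (i).

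For (ii), keep $u$ and the value $N=|V(G_1)|$. Replace each edge of $G_1$ by a path of $Q=N^3$ unit edges whose inner nodes are not clients. Give each client $j$ demand one, and attach to it $d_j-1$ new clients of demand one as leaves, by unit edges.

In any solution, the new leaves follow the route of $j$, and all edges of a subdivided edge have the same load. The optimum is therefore $Q$ times the old optimum plus the number of new leaves, which is at most $Q$. It is thus at most $Q(h+3)L$ in the separable case and at least $2QhL$ otherwise. □

## 3 Limiting the number of facilities

We now make the choice of facilities hard as well. The paths $P_i$ of Section 2 are unsuitable for this, since their clients force us to pay for the path to every candidate facility. We replace them by long edges without clients. The sources could then avoid the wasted capacity by merging before they take a long edge. To make merging as expensive as the waste, we move the switches apart.

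We use Feige's theorem on maximum coverage in its gap form.

**Theorem 6 ([17]).** *For every $\delta>0$ there is a polynomial time reduction that maps a 3-CNF formula to a set $U$, a family $\mathcal S$ of subsets with union $U$, and an integer $k$, with the following properties. If the formula is satisfiable, then $k$ sets of $\mathcal S$ cover $U$. Otherwise any $k$ sets leave at least $(1/\mathrm e-\delta)|U|$ elements uncovered.*

From the same formula, Theorem 1 gives an instance $(H,s,t,Z)$ that is separable exactly when the formula is satisfiable. For an integer $h\ge2$, we build a graph $G_2$ as follows.

1. Each set $S\in\mathcal S$ is a facility with opening cost zero. At most $k$ facilities may be opened.
2. Each element $v\in U$ has its own $h$ switches and a *center* $w_v$. Edges inside switches have length zero.
3. In each switch of $v$, the copy of $z$ is joined to $w_v$ by an *arm*, which is a path of $h$ unit edges with new inner nodes.
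4. In each switch of $v$, the copy of $t$ is joined to every facility $S\ni v$ by a *long edge* of length $2h$.
5. One more node $r$ is joined to every facility by a long edge of length $2h$.

The clients are all nodes other than $r$ and the facilities. Capacity and demands are defined as in Section 2, with $N=|V(G_2)|$.

Each long edge has an end that meets only long edges, and each unit edge has an end that meets only unit edges. Hence the triangle inequality holds.

**Lemma 7.** *If the formula is satisfiable, then $G_2$ has a solution of cost at most $h|U|(3h+2+2M)$.*

*Proof.* Assign to each element $v$ a set $S_v\ni v$ from a cover by $k$ sets, and open the assigned sets. There are at most $|U|$ of them, so joining them to $r$ gives a core of cost at most $2hM|U|$.

For each $v$, take all its arms and the $h$ long edges from its switches to $S_v$. In its first switch take a spanning tree. In each of its other switches take spanning trees of the copies of $A$ and $B$. This gives a forest with one open facility in each component. The copies of $B$ are routed over the arms, through the first switch, and on to $S_v$.

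No source uses an arm, so by (P1) the arms of $v$ cost $h^2$. By (P2), the long edge of the first switch needs at most two cables and each of the other $h-1$ long edges needs one. The cables for $v$ thus cost at most $h^2+2h(h+1)=h(3h+2)$. □

**Lemma 8.** *If the formula is not satisfiable, then every solution in $G_2$ costs at least*

$$h|U|\bigl(5h-1+4h(1/\mathrm e-\delta)\bigr).$$

*Proof.* Consider a switch of an element $v$, with source $j$. We find three contributions of this switch to the bound of Lemma 2.

First, each of the $h-1$ inner nodes of its arm starts its route with an edge of the arm. Different nodes start their routes with different edges. The arm therefore contributes at least $h-1$ to $c(T)$.

Second, consider the exit of $j$. If it is the copy of $t$, then the route of this copy starts with a long edge, which contributes $2h$ to $c(T)$. No other switch counts this edge. If the exit is the copy of $z$, then the route of $j$ runs along the whole arm to $w_v$ and then along a whole second arm. These arm edges contribute $2h$ to $\ell(j)$.

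Third, the first facility on the route of $j$ is a set containing $v$, and it is entered by a long edge. This contributes a further $2h$ to $\ell(j)$. If no open set contains $v$, the route must leave this facility and enter another one. Facilities are pairwise nonadjacent and meet only long edges, so this adds at least $4h$ more.

No term of the bound has been counted twice. Each of the $h|U|$ switches contributes at least $5h-1$. By Theorem 6, at least a fraction $1/\mathrm e-\delta$ of them contribute the additional $4h$. □

**Theorem 9.** *For every $\varepsilon>0$ and every fixed $M\ge0$, it is NP-hard to approximate Single-Cable-$k$-ConFL within $(5+4/\mathrm e)/3-\varepsilon$, even with unit demands and zero opening costs.*

*Proof.* The ratio of the bounds in Lemmas 8 and 7 is

$$\frac{5+4/\mathrm e-4\delta-1/h}{3+(2+2M)/h}.$$

It exceeds $(5+4/\mathrm e)/3-\varepsilon$ for a small constant $\delta$ and a large constant $h$. To obtain unit demands, give each client $j$ demand one and attach to it $d_j-1$ new clients of demand one as leaves, by edges of length zero. The optimum does not change, and the size remains polynomial. □

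## 4 Matching the lower bound

In this section $G$ is connected, there is one cable type and one facility $r$, and $D=V\setminus\{r\}$. The opening cost is the same in all solutions, so we ignore it. A solution is a spanning tree, and $C^*$ denotes the optimal cost. Equal lengths are easy to handle, and we treat them in the proof of Theorem 13.

For now, let the lengths be arbitrary and the demands almost integral. We write $d(X)$, $m(X)$, and so on, for sums over a set $X$. For every nonempty $X\subseteq D$ we have $|d(X)-u\,m(X)|<u$, and hence

$$\max\{1,m(X)\}\le\lceil d(X)/u\rceil\le 1+m(X). \tag{2}$$

It therefore suffices to find one tree that has length at most $C^*$ and also carries the supplies $m_j$ to $r$ at linear cost at most $C^*$. We do this by repeatedly contracting tight sets of a linear program, in the spirit of the iterative methods in [18].

The algorithm maintains a partition $\mathcal P$ of $D$ into *clusters*. Replace each edge by two opposite arcs of the same length. Discard the arcs that leave $r$ and those with both ends in one cluster. Let $\delta^+(X)$ and $\delta^-(X)$ be the sets of remaining arcs that leave and enter $X$. The program $\mathrm{LP}(\mathcal P)$ minimizes $c\cdot y=\sum_a c_ay_a$ subject to $0\le x\le y$ and

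$$x(\delta^+(X))-x(\delta^-(X))=m(X)\qquad\text{for every cluster }X, \tag{3}$$

$$y(\delta^+(X))\ge1\qquad\text{for every nonempty union $X$ of clusters}, \tag{4}$$

$$y(\delta^+(X))=1\qquad\text{for every cluster $X$ with }|X|\ge2. \tag{5}$$

**Algorithm 1**

---

1. Let $\mathcal P$ consist of singletons, and let $R=\emptyset$.
2. Compute an optimal extreme point $(x,y)$ of $\mathrm{LP}(\mathcal P)$.
3. If some union $W$ of at least two clusters has $y(\delta^+(W))=1$, do the following.
   - Add to $R$ a minimum spanning tree of the graph obtained from $G[W]$ by contracting each cluster.
   - Replace the clusters in $W$ by the single cluster $W$, and return to Step 2.
4. Let $G'$ be the graph on $V$ that consists of $R$ and all edges having an arc $a$ with $y_a>0$. Output a shortest path tree of $G'$ rooted at $r$.

---

The constraints (4) can be separated by minimum cut computations, so Step 2 takes polynomial time [19]. In Step 3 it suffices to compute, for each pair of clusters, a minimum cut that separates both from $r$ in the contracted graph. There are fewer than $|D|$ merges. At all times, the edges of $R$ form a spanning tree of each cluster.

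**Lemma 10.** *The spanning tree in Step 3 exists. Whenever Step 2 is reached, $\mathrm{LP}(\mathcal P)$ is feasible and its optimum satisfies $c(R)+c\cdot y\le C^*$.*

*Proof.* Direct an optimal tree towards $r$. If $X$ is the set of clients routed over its arc $a$, put $x_a=m(X)$ and $y_a=\max\{1,m(X)\}$. Set all other variables to zero. This solution is feasible for the first program, and by (2) it costs at most $C^*$.

Now consider a merge, and let $J$ be the set of arcs between different clusters of $W$. Deleting the variables of $J$ leaves a feasible solution of the new program. It remains to show that the new tree exists and has length at most $\sum_{a\in J}c_ay_a$.

For $\tau\ge0$, let $q(\tau)$ be the number of components into which the clusters of $W$ are joined by the edges of $G[W]$ of length at most $\tau$. An arc leaving such a component either leaves $W$, or belongs to $J$ and is longer than $\tau$. Summing (4) over the components and using $y(\delta^+(W))=1$ gives

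$$q(\tau)\le 1+\sum_{a\in J:\ c_a>\tau}y_a .$$

In particular $q(\tau)=1$ for large $\tau$, so a spanning tree exists. By Kruskal's rule, a minimum one has length

$$\int_0^\infty (q(\tau)-1)\,d\tau\le\sum_{a\in J}c_ay_a. \qquad\square$$

**Lemma 11.** *When Step 4 is reached, $x$ and $y$ are integral.*

*Proof.* No constraint (4) for a union of two or more clusters is tight. So $(x,y)$ remains an extreme point when these constraints are dropped.

Substitute $g=y-x$, and introduce a slack variable $\sigma_X=y(\delta^+(X))-1$ for each singleton cluster $X$. For larger clusters, read $\sigma_X$ as the constant zero. The remaining system is equivalent to $x,g,\sigma\ge0$ together with the equations

$$x(\delta^+(X))+g(\delta^+(X))-\sigma_X=1,$$

$$x(\delta^-(X))+g(\delta^+(X))-\sigma_X=1-m(X)$$

for all $X\in\mathcal P$.

Negate the columns of the slack variables. The matrix then has entries 0 and 1, and each column has at most one 1 in the first family of equations and at most one in the second. Such a matrix is totally unimodular. The right-hand sides are integers, so all extreme points are integral. □

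**Lemma 12.** *The graph $G'$ is connected, its total length is at most $C^*$, and*

$$\sum_{j\in D}m_j\operatorname{dist}_{G'}(j,r)\le C^*.$$

*Proof.* A component of $G'$ without $r$ would be a union of clusters that violates (4). So $G'$ is connected. Since $y$ is integral, the length of $G'$ is at most $c(R)+c\cdot y$, which is at most $C^*$ by Lemma 10.

We extend $x$ to a flow in $G'$. Let $X$ be a cluster with at least two nodes. By (3), (5) and Lemma 11,

$$m(X)+x(\delta^-(X))=x(\delta^+(X))\in\{0,1\}.$$

If this value is one, exactly one unit originates in $X$ or enters it, and exactly one unit leaves. We send this unit through $X$ along the tree that $R$ forms there. If the value is zero, nothing has to be added.

The resulting flow carries $m_j$ units from each $j$ to $r$. Its linear cost is at most $c(R)+c\cdot x\le C^*$, and it is at least the sum in the statement. □

**Theorem 13.** *Consider Single-Cable-ConFL with one facility, where all other nodes are clients. There is a deterministic polynomial time 2-approximation algorithm in each of the following cases.*

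*(i) The lengths are arbitrary and the demands are almost integral.*

*(ii) All lengths are equal and the demands are arbitrary.*

*Unless P = NP, neither case admits a constant factor below 2.*

*Proof.* In case (i), let $T$ be the output of Algorithm 1, and let $X_e$ be the set of clients routed over $e\in T$. By (2) and Lemma 12, the cost of $T$ is at most

$$\sum_{e\in T}c_e\bigl(1+m(X_e)\bigr)=c(T)+\sum_{j\in D}m_j\operatorname{dist}_{G'}(j,r)\le 2C^*.$$

In case (ii), let $T$ be a shortest path tree of $G$ rooted at $r$. Its cost is at most its modified cost

$$c(T)+\frac1u\sum_{j\in D}d_j\operatorname{dist}_G(j,r). \tag{6}$$

All spanning trees have the same length and need a cable on every edge, so the first term is at most $C^*$. The second term is at most $C^*$ because $\lceil x/u\rceil\ge x/u$.

The instances of Theorem 5(i) belong to both classes, which gives the lower bound. □

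In case (ii), the shortest path tree minimizes both terms of the modified cost, so (6) is the exact optimum of the modified problem. Hence, unless P = NP, no polynomial time procedure can always turn even an optimal solution of the modified problem into a $(2-\varepsilon)$-approximate solution of the original one. In this sense the factor 2 lost in the reduction of [1] is best possible. We do not know whether the ratio 2 can be attained for arbitrary lengths and demands together, or in the presence of Steiner nodes and several facilities.
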